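# Limits of averaging for Kendall's tau matrices under structural assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an off-diagonal block of Kendall's tau matrix is constant, its $d$ pairwise sample Kendall's taus estimate the same number. Van der Spek and Derumigny average them over the block, a row, a diagonal or a random subset. We study how far such estimators can be improved, uniformly over all distributions with this structure and continuous margins. The benchmark is the best fixed weighted average whose weights, possibly negative, have $\ell_1$ norm at most $L$. Let the sample size $n$ and $d$ tend to infinity with $\log d=o(n)$. Then some estimator matches the benchmark up to $o(1/n)$ in mean squared error if and only if $L^2\log d=o(n)$. If $L^2\log d/n\to\infty$, the minimax excess error is asymptotic to $27/(16n)$, the entire worst-case variance of a single sample Kendall's tau. We then assume that some unknown weighted average has variance exactly zero. As $n$ and both group sizes tend to infinity, the minimax error is still asymptotic to $27/(16n)$ for $n\le d^{c_0d}$, where $c_0>0$ is an absolute constant. It is $o(1/n)$ for $n\ge d^{2d}$. The lower bounds hold for all estimators and rest on explicit non-elliptical copulas.

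## 1 Introduction

Kendall's tau matrix summarizes the dependence of a random vector without reference to its margins. In high dimension it is usually estimated under some structure. A natural one is that the variables fall into groups, and that Kendall's tau takes a single value $\tau$ between two given groups. If these groups have sizes $b_1$ and $b_2$, a sample of size $n$ provides $d=b_1b_2$ unbiased estimators of $\tau$, which have to be combined.

Perreault, Duchesne and Nešlehová [12] assume that the copula is exchangeable within groups. They show that the plain average over the block is then the generalized least squares estimator, and they remark that a constant block alone is not enough for this. Van der Spek and Derumigny [16] assume only that the block is constant. They compute the variances of the *block*, *row*, *diagonal* and *random* averages. They find that these variances generally remain of order $1/n$ however large the block is, and they ask which average is best.

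In their model, unequal weights can do far better than all four averages. We will see that a weighted average can even have variance zero. The best weights, however, depend on the unknown copula.

For a fixed distribution with nonsingular asymptotic covariance, the weights can be estimated consistently, and the resulting projection is used for testing in [13]. Error bounds for estimated weights are given in [8] for general families of estimators, and in [9] for control variates under conditions on their covariance matrix. Without such conditions, the portfolio bound of [4] controls the excess variance of weights of $\ell_1$ norm at most $L$ by a multiple of $L^2$ times the largest error in the estimated covariance matrix. This leads to the condition $L^4\log d=o(n)$. All of these are upper bounds. Efficiency bounds are known to be unattainable in some other semiparametric problems [15], but we know of no minimax lower bound for the block model.

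In this article we locate two thresholds.

The first concerns the size of the weights. Let $n,d\to\infty$ with $\log d=o(n)$. The best weights of $\ell_1$ norm at most $L$ can be matched uniformly, up to $o(1/n)$, exactly when $L^2\log d=o(n)$. Far beyond this threshold, no estimator has an asymptotically smaller worst-case excess error than a single pairwise sample Kendall's tau.

The second concerns the sample size. Suppose that some weighted average equals $\tau$ almost surely, so that two observations would suffice if the weights were known. Let $n,b_1,b_2\to\infty$. This assumption does not even improve the leading constant of the minimax risk until $n$ reaches $\exp(\Theta(d\log d))$. Below that size, all four estimators of [16] are asymptotically minimax.

Several tools are borrowed. The constant $27/16$, as a bound on the variance of one Kendall's tau, comes directly from a theorem of Ahlswede and Katona [1]. Our estimator uses the exponentiated gradient method of Kivinen and Warmuth [7], together with its standard analysis. Our copulas are variants of extremal mixtures [10] and of shuffles of Min [11]. Hiding a shift of the mean in a rare event goes back to Bahadur and Savage [3]. Superexponentially large weights are known for sign matrices [2] and for polynomial threshold gates [14]. The main work here is to produce these effects with Kendall's kernel, while keeping all $d$ Kendall's taus exactly equal and losing nothing in the constant.

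Section 2 presents the model, the adaptive estimator and the first threshold. Section 3 treats the zero-variance model, Section 4 describes the least favourable distributions, and Section 5 concludes. All proofs are given in the Appendix.

*Notations.* We write $\mathbf 1$ for a vector or matrix of ones. For matrices, $\langle w,M\rangle=\sum w_{jk}M_{jk}$, and the norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. A *pattern* is a matrix $xy^\top$, where $x$ and $y$ have entries $\pm1$. The letter $C$ denotes absolute constants, and $\mathrm{TV}$ is the total variation distance. In limits, $b_1$, $b_2$ and $L$ may depend on $n$.

## 2 Adaptive averaging of a Kendall's tau block

### 2.1 The model and the oracle

We observe i.i.d. copies $\mathbf X_1,\dots,\mathbf X_n$ of a random vector $\mathbf X\in\mathbb R^p$, where $p=b_1+b_2$. We work under the Simplified Structural Assumption of [16], with continuous margins.

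**Assumption A1.** *The margins of $\mathbf X$ are continuous, and Kendall's tau between $X_j$ and $X_{b_1+k}$ has the same value $\tau$ for all $j\le b_1$ and $k\le b_2$.*

Let $\mathcal P$ be the set of laws $P$ satisfying A1, and write $\tau(P)$ for the common value. Kendall's kernel is the $b_1\times b_2$ matrix
$$g(\mathbf x,\mathbf x')_{jk}=\operatorname{sign}(x_j-x'_j)\,\operatorname{sign}(x_{b_1+k}-x'_{b_1+k}).$$
For $L\in[1,\infty]$, let $\mathcal W_L=\{w\in\mathbb R^{b_1\times b_2}:\langle w,\mathbf 1\rangle=1,\ \|w\|_1\le L\}$. Each $w\in\mathcal W_L$ gives an unbiased estimator
$$\hat\tau^w=\binom n2^{-1}\sum_{i<i'}\langle w,g(\mathbf X_i,\mathbf X_{i'})\rangle .$$
The block, row and diagonal estimators have $w\in\mathcal W_1$. So does the random estimator, given its selection of pairs.

Put $\bar g(\mathbf x)=\mathbb E\,g(\mathbf x,\mathbf X)$, $\zeta_1(w)=\operatorname{Var}\langle w,\bar g(\mathbf X)\rangle$ and $\zeta_2(w)=\operatorname{Var}\langle w,g(\mathbf X_1,\mathbf X_2)\rangle$. Hoeffding's variance formula and the inequality $\zeta_2\ge2\zeta_1$ [6] give
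$$\frac{4\zeta_1(w)}n\le\operatorname{Var}[\hat\tau^w]\le\frac{4\zeta_1(w)}n+\frac{2\zeta_2(w)}{n(n-1)}. \tag{1}$$

The following consequence of [1] is the baseline for our lower bounds. It is derived in Appendix A.1.

**Lemma 1.** *For all $P\in\mathcal P$ and $w\in\mathcal W_1$, we have $n\operatorname{Var}[\hat\tau^w]\le\frac{27}{16}+\frac2{n-1}$.*

We define the *oracle variance* and the *minimax regret* by
$$v_n(P,L)=\inf_{w\in\mathcal W_L}\operatorname{Var}_P[\hat\tau^w],\qquad
\mathcal R_n(L)=\inf_{\hat\theta}\sup_{P\in\mathcal P}\,n\Big\{\mathbb E_P(\hat\theta-\tau(P))^2-v_n(P,L)\Big\}.$$
Here $\hat\theta$ ranges over all estimators based on the sample. They may be biased or randomized, and they need not depend on the ranks alone.

### 2.2 Construction of an adaptive estimator

Fix $L<\infty$ and $\varepsilon\in[1/n,1/8]$, and let $k=\lfloor\varepsilon n\rfloor$. Let $\mathcal V$ be the list of the $d^2$ matrices $\frac{L+1}2E-\frac{L-1}2E'$, where $E$ and $E'$ run over the matrices with one entry $1$ and all others $0$.

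1. Estimate $\bar g$ by $\hat g(\mathbf x)=k^{-1}\sum_{i\le k}g(\mathbf x,\mathbf X_i)$. Set $Z_i=\{\hat g(\mathbf X_{k+2i-1})-\hat g(\mathbf X_{k+2i})\}/\sqrt2$ for $i\le k$.
2. Let $\eta=\varepsilon/(2L^2)$, and let $\mu_1$ be uniform on $\mathcal V$. For $i=1,\dots,k$, set
$$w_i=\sum_{v\in\mathcal V}\mu_i(v)\,v,\qquad \mu_{i+1}(v)\propto\mu_i(v)\exp\{-\eta\langle w_i,Z_i\rangle\langle v,Z_i\rangle\}.$$
3. Let $\hat w=k^{-1}\sum_iw_i$. Define $\hat\tau^{\mathrm{ad}}$ as $\hat\tau^{\hat w}$ computed from the last $n-3k$ observations.

**Theorem 2.** *For every $P\in\mathcal P$, the estimator $\hat\tau^{\mathrm{ad}}$ is unbiased and*
$$\operatorname{Var}[\hat\tau^{\mathrm{ad}}]\le(1+11\varepsilon)\,v_n(P,L)+\frac{CL^2\log(2d)}{\varepsilon^2n^2}.$$

This theorem is proved in Appendix A.2. It needs no condition on the covariance matrix of the pairwise estimators. For $L=1$ and $\log d=o(n)$, it gives a data-driven answer to the question of [16]. If $\varepsilon\to0$ slowly, then $\hat\tau^{\mathrm{ad}}$ is as good as the best of the four averages up to $o(1/n)$, whatever the copula.

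### 2.3 Comparison with the oracle

Our first main result shows that the condition on $L$ suggested by Theorem 2 is necessary.

**Theorem 3.** *Let $n,d\to\infty$ with $\log d=o(n)$, and suppose that $L^2\log d/n\to\Lambda\in[0,\infty]$. Then*
$$\frac{27}{16}\cdot\frac{\Lambda}{\Lambda+67}\le\liminf\mathcal R_n(L)\le\limsup\mathcal R_n(L)\le\min\Big(\frac{27}{16},\,C\Lambda^{1/3}\Big),$$
*where $\Lambda/(\Lambda+67)$ is read as $1$ for $\Lambda=\infty$.*

The proof is given in Appendix A.4. Passing to subsequences, we see that in this regime $\mathcal R_n(L)\to0$ if and only if $L^2\log d=o(n)$.

The case $L=\infty$ is the generalized least squares oracle. Its regret tends to $27/16$ however slowly $d$ grows. By Lemma 1, this is the largest possible limit.

## 3 Estimation when some average is exact

We now give the oracle the greatest possible advantage.

**Assumption A2.** *There is $w\in\mathcal W_\infty$ such that $\langle w,g(\mathbf X_1,\mathbf X_2)\rangle=\tau$ almost surely.*

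Under A2, $\hat\tau^w=\tau$ almost surely for every $n\ge2$. Let $\mathcal Z\subset\mathcal P$ be the set of laws satisfying A1 and A2, and define
$$\mathcal M_n=\inf_{\hat\theta}\sup_{P\in\mathcal Z}\,n\,\mathbb E_P(\hat\theta-\tau(P))^2 .$$

**Theorem 4.** *There is an absolute constant $c_0>0$ such that the following holds as $n,b_1,b_2\to\infty$.*

*(i) If $n\le d^{c_0d}$, then $\mathcal M_n\to27/16$.*

*(ii) If $n\ge d^{2d}$, then $\mathcal M_n\to0$.*

This theorem is proved in Appendix A.6. In case (i), Lemma 1 shows that the block, row, diagonal and random estimators are all asymptotically minimax over $\mathcal Z$. Only $d$ weights are unknown, yet no sample of size polynomial or simply exponential in $d$ lowers the leading term of the worst-case risk.

The distributions in the proof are singular. The lower bound does not depend on this.

**Corollary 5.** *Under the conditions of Theorem 4(i), let $\eta_n>0$ be any sequence. The limit $27/16$ remains valid if $\mathcal Z$ is replaced by the set of $P\in\mathcal P$ that have a Lebesgue density and satisfy $v_n(P,\infty)\le\eta_n$.*

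## 4 Construction of least favourable models

### 4.1 Layered models

Let $0=F_0<F_1<\dots<F_m=1$, and let $\mu_1,\dots,\mu_m$ be laws on $\{\pm1\}^p$. Choose *layer* $k$ with probability $F_k-F_{k-1}$. Given the layer, draw independently a radius $R$, uniform on $(k-1,k)$, and a sign vector $\xi\sim\mu_k$. Set $\mathbf X=R\xi$. The margins of $\mathbf X$ are continuous.

Let $M(\xi)$ be the pattern with entries $\xi_j\xi_{b_1+k}$. If $R>R'$, then $R\xi_j-R'\xi_j'$ has the sign of $\xi_j$. Hence $g(\mathbf X,\mathbf X')$ is the pattern of the observation with the larger radius, and
$$\mathbb E\,g(\mathbf X,\mathbf X')=\sum_{k=1}^m(F_k^2-F_{k-1}^2)\,\mathbb E_{\mu_k}M(\xi). \tag{2}$$

For example, take two layers with patterns $-\mathbf 1$ and $\mathbf 1$, and let $F_1=t$. Then $\tau=1-2t^2$, and the Fisher information for $t$ is $1/\{t(1-t)\}$. At $t=3/4$, the information bound for $\tau$ is $9/(16/3)=27/16$. Both constructions imitate this Bernoulli experiment while concealing a very accurate average in it.

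### 4.2 Concealing an accurate average

For Theorem 3 we add slightly shuffled copies of one variable, each designed for one candidate value of $t$. A copy designed for the true value cancels the first-order fluctuation of Kendall's tau. All copies but one also undergo rare sign flips, which keep their Kendall's taus equal to $\tau$. So many copies show no flip in the sample that the accurate one cannot be identified.

For Theorem 4, a layered model satisfying A1 with $\tau\ne0$ satisfies A2 as soon as its patterns are linearly independent. We arrange that, for each candidate value of $t$, independence is obtained by dropping one pattern of very small probability. This uses the following result, proved in Appendix A.5.

**Proposition 6.** *Let $s\ge2$ be a power of two and let $K\ge3$ be an integer. Put $S=s^4$, $G=s^3$ and $\delta=s^{-K}$. Let $r$ be an integer with $4K/S+6\le r\le S$. There exist a finite family $(M_\ell)_{\ell\in\mathcal A}$ of patterns of size $r\times(38S+1)$, vectors $\lambda^+,\lambda^-\in\mathbb R^{\mathcal A}$ and a set $\mathcal T\subset\mathcal A$ with the following properties. The implied constants are absolute.*

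*(a) The matrix $\sum_\ell\nu_\ell M_\ell$ is a multiple of $\mathbf 1$ if and only if $\nu=\alpha\lambda^++\beta\lambda^-$ for some $\alpha,\beta\in\mathbb R$. It then equals $\{7S\alpha-(9S+1)\beta\}\mathbf 1$.*

*(b) $\|\lambda^+\|_1=7S+O(s)$ and $\|\lambda^-\|_1=9S+O(s)$.*

*(c) Outside $\mathcal T$, the supports of $\lambda^+$ and $\lambda^-$ are disjoint. Moreover, $\sum_{\ell\in\mathcal T}(|\lambda_\ell^+|+|\lambda_\ell^-|)=O(G\delta)$.*

*(d) For each $i\in\{0,\dots,G\}$, there is a label $\ell_i$ with $\lambda^+_{\ell_i}=-\delta$ and $\lambda^-_{\ell_i}=\delta(1+i\delta)$.*

The exponent $K$ may be proportional to the number of entries of the patterns, and $s$ is a fixed power of their width. This is the source of the scale $d^{c_0d}$.

## 5 Conclusion

Under a constant block and for $\log d=o(n)$, the averages of [16] can be replaced by a data-driven one. It matches all weights of norm $o(\sqrt{n/\log d})$ up to $o(1/n)$, and this range cannot be extended as $d\to\infty$. For large groups, even an average of variance zero leaves the asymptotic minimax risk unchanged until the sample size is superexponential in $d$.

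These are worst-case statements over all copulas, and the least favourable copulas depend on $n$. They do not exclude larger gains in smaller models, such as the meta-elliptical one.

**Open problem 1.** Find the limit of $\mathcal R_n(L)$, if it exists, when $0<\Lambda<\infty$.

**Open problem 2.** For $b_1=b_2$, is there a single constant $c$ such that the transition in Theorem 4 occurs at $\log n=(c+o(1))\,d\log d$?

## A Proofs

### A.1 Proof of Lemma 1

A graph is *quasi-complete* if it consists of a clique, one further vertex joined to part of the clique, and isolated vertices. The theorem of [1] concerns graphs with given numbers of vertices and edges. It states that the number of pairs of adjacent edges is maximized by a quasi-complete graph or by the complement of one.

Fix a pair of variables. Let $\pi_1$ be the probability that observations 1 and 2 are concordant. Let $\pi_2$ be the probability that observation 1 is concordant with both 2 and 3. Apply the theorem to the concordance graph of a sample whose size tends to infinity. The law of large numbers for U-statistics gives
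$$\pi_2\le\max\{\pi_1^{3/2},\ (1-\pi_1)^{3/2}+2\pi_1-1\}.$$
Thus $\pi_2-\pi_1^2\le t^3(1-t)\le27/256$, where $t^2$ is $\pi_1$ or $1-\pi_1$. For this pair, $\zeta_1=4(\pi_2-\pi_1^2)\le27/64$ and $\zeta_2\le1$. The lemma follows from (1), because the elements of $\mathcal W_1$ are nonnegative and the variance is convex in $w$. ∎

### A.2 Proof of Theorem 2

The convex hull of $\mathcal V$ is $\mathcal W_L$. Indeed, $\mathcal V\subset\mathcal W_L$. Conversely, given $w\in\mathcal W_L$, we can add the same nonnegative matrix to its positive and negative parts so that their sums become $(L+1)/2$ and $(L-1)/2$.

Fix $w\in\mathcal W_L$ and put $y_i=\langle w_i,Z_i\rangle$. Since $|\langle v,Z_i\rangle|\le\sqrt2L$, Hoeffding's lemma gives
$$\log\sum_v\mu_i(v)e^{-\eta y_i\langle v,Z_i\rangle}\le-\eta y_i^2+\eta^2L^2y_i^2 .$$
The sum of the left-hand sides over $i$ telescopes to
$$\log\Big(d^{-2}\sum_ve^{-\eta\sum_iy_i\langle v,Z_i\rangle}\Big)\ge-\eta\sum_iy_i\langle w,Z_i\rangle-2\log d .$$
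Using $2y_i\langle w,Z_i\rangle\le y_i^2+\langle w,Z_i\rangle^2$, we obtain
$$(1-\varepsilon)\sum_iy_i^2\le\sum_i\langle w,Z_i\rangle^2+\frac{8L^2\log d}\varepsilon .$$

Condition on the first $k$ observations, and let $V(w)=\operatorname{Var}\langle w,\hat g(\mathbf X)\rangle=\mathbb E\langle w,Z_i\rangle^2$. The function $V$ is convex, and $w_i$ is conditionally independent of $Z_i$. Taking expectations gives
$$(1-\varepsilon)\,\mathbb EV(\hat w)\le\mathbb EV(w)+\frac{8L^2\log d}{\varepsilon k}. \tag{3}$$

Let $\Delta^2=\int\|\hat g(\mathbf x)-\bar g(\mathbf x)\|_\infty^2\,dP(\mathbf x)$. Hoeffding's inequality and a union bound give $\mathbb E\Delta^2\le C\log(2d)/k$. By the triangle inequality, $|V^{1/2}-\zeta_1^{1/2}|\le L\Delta$ on $\mathcal W_L$. We use this at $\hat w$ and at $w$, together with $(x+y)^2\le(1+\varepsilon)x^2+(1+1/\varepsilon)y^2$. Then (3) yields
$$\mathbb E\zeta_1(\hat w)\le\frac{(1+\varepsilon)^2}{1-\varepsilon}\,\zeta_1(w)+\frac{CL^2\log(2d)}{\varepsilon k}.$$

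The last $n-3k\ge(1-3\varepsilon)n$ observations are independent of $\hat w$. Hence $\hat\tau^{\mathrm{ad}}$ is unbiased given $\hat w$. We have $\zeta_2(\hat w)\le L^2$ and $k\ge\varepsilon n/2$, so the upper bound in (1) gives
$$\operatorname{Var}[\hat\tau^{\mathrm{ad}}]\le\frac{(1+\varepsilon)^2}{(1-\varepsilon)(1-3\varepsilon)}\cdot\frac{4\zeta_1(w)}n+\frac{CL^2\log(2d)}{\varepsilon^2n^2}.$$
The first factor is at most $1+11\varepsilon$ for $\varepsilon\le1/8$. We conclude by the lower bound in (1), taking the infimum over $w$. ∎

### A.3 A common lower bound

**Lemma 7.** *Fix $A,\mathcal I>0$. For each $n$, let $I_n$ be an interval of length $A/\sqrt n$ and let $\psi$ be a $C^1$ function on $I_n$. For $t\in I_n$, let $Q_t=\sum_ka_k(t)Q^{(k)}$ be a finite mixture with positive $C^1$ weights and components that do not depend on $t$. Let $(t_i)$ be finitely many points of $I_n$, and let $\mathcal F_i\subset\mathcal P$ be finite nonempty sets. Assume that, uniformly in $t$, $i$ and $P\in\mathcal F_i$:*

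1. *$\psi'(t)\to-3$ and $\sum_ka_k'(t)^2/a_k(t)\to\mathcal I$;*
2. *$\min_i|t-t_i|=o(n^{-1/2})$ and $|\tau(P)-\psi(t_i)|=o(n^{-1/2})$;*
3. *$\mathrm{TV}\big(|\mathcal F_i|^{-1}\sum_{P\in\mathcal F_i}P^{\otimes n},\,Q_{t_i}^{\otimes n}\big)\to0$.*

*Then*
$$\liminf_n\ \inf_{\hat\theta}\ \max_{i,\,P\in\mathcal F_i}n\,\mathbb E_P(\hat\theta-\tau(P))^2\ge\frac9{\mathcal I+4\pi^2/A^2}.$$

*Proof.* Project $\hat\theta$ on the smallest closed interval containing $\psi(I_n)$ and all the $\tau(P)$. This increases no risk. The interval has length $O(n^{-1/2})$, so all losses multiplied by $n$ are bounded.

By condition 1, the Hellinger distance between $Q_t$ and $Q_{t'}$ is $O(|t-t'|)$. Hence $\mathrm{TV}(Q_t^{\otimes n},Q_{t'}^{\otimes n})=O(\sqrt n|t-t'|)$. By conditions 2 and 3, the maximum in the statement is therefore at least
$$\sup_{t\in I_n}n\,\mathbb E_{Q_t}(\hat\theta-\psi(t))^2-o(1).$$

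Reveal the mixture component of each observation, after which the rest of the data is mere randomization. The van Trees inequality [5] bounds the Bayes risk from below by $(\mathbb E\psi')^2/(n\,\mathbb E\,\mathcal I(t)+\mathcal I_0)$. Here $\mathcal I(t)=\sum_k a_k'^2/a_k$, and $\mathcal I_0$ is the Fisher information of a smooth prior vanishing at the ends of $I_n$. The squared cosine prior has $\mathcal I_0=4\pi^2n/A^2$, which gives the result. ∎

### A.4 Proof of Theorem 3

Lemma 1 gives the upper bound $27/16$. Together with Theorem 2, it also gives $\limsup\mathcal R_n(L)\le C(\varepsilon+\Lambda/\varepsilon^2)$ for every fixed $\varepsilon\le1/8$. These two bounds imply the bound $C\Lambda^{1/3}$.

A comonotone law has oracle variance zero, so $\mathcal R_n(L)\ge0$. We may therefore assume $\Lambda>0$. By symmetry we also assume $b_1\ge b_2$, so that $b_1\ge\sqrt d$.

**Parameters.** Fix $A>0$ and put
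$$\kappa=\frac{\log d}n,\qquad N=\lfloor\min(L/5,\sqrt n)\rfloor,\qquad G=\lfloor d^{1/10}\rfloor,\qquad J=\lfloor d^{1/3}\rfloor .$$
Then $\kappa\to0$, $N\to\infty$ and $\kappa N^2\to\Lambda/25$. Also $GJ+1\le b_1$ for large $n$.

Let $I_n=[\frac34-A/\sqrt n,\frac34]$ and $t_i=\frac34-iA/(G\sqrt n)$ for $1\le i\le G$. For $t\in I_n$, define
$$u(t)=\frac t{3(1-t)},\qquad\varphi(t)=\frac{u(t)^2-1}{\kappa N},\qquad q_3=1-\{1+\kappa(1-t)^2\}^{-1/2},$$
and $q_1=(1-q_3)t$, $q_2=(1-q_3)(1-t)$. These definitions give
$$q_1=3u(t)q_2,\qquad 1-(1-q_3)^2=\kappa q_2^2. \tag{4}$$
Uniformly on $I_n$, we have $0\le1-u=O(n^{-1/2})$, $q_3\sim\kappa/32$ and $q_3'=O(\kappa)$. Also $\varphi\to0$, because $\sqrt n\,\kappa N=(\kappa N^2\log d)^{1/2}\to\infty$.

**The laws $Q_t$.** Use three layers with probabilities $q_1,q_2,q_3$, and draw the radius $R$ as in Section 4.1. Let $\xi_0=-1$ in layer 1 and $\xi_0=1$ in layer 2. In layer 3, let $\xi_0=\pm1$ with probabilities $\frac12\pm\varphi(t)$.

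For $i\le G$ and $j\le J$, let $\xi_{ij}=\xi_0$ in layers 1 and 2. In layer 3, $\xi_{ij}$ is *flipped* to $-\xi_0$ with probability $\frac12-\xi_0\varphi(t_i)$, and equals $\xi_0$ otherwise. The flips are independent given $\xi_0$.

Define a measure-preserving map $\Phi_i$ of $(0,3)$ as follows:

- Cut $(0,1)$ into $9N$ equal intervals, and reflect each about its midpoint.
- Cut $(1,2)$ into $N$ equal intervals, and reflect the initial segment of length $u(t_i)/N$ of each.
- Leave all other points fixed.

All variables of the second group equal $R$. The first group consists of $U_0=\xi_0R$, the variables $U_{ij}=\xi_{ij}\Phi_i(R)$, and copies of $U_0$. All margins are continuous.

Let $g_0$ and $g_{ij}$ be the Kendall kernels of $(U_0,R)$ and $(U_{ij},R)$, and put $D_{ij}=g_{ij}-g_0$. Then:

- $D_{ij}=2$ if both radii lie in the same reflected interval of layer 1;
- $D_{ij}=-2$ if both lie in the same reflected interval of layer 2;
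- otherwise, $D_{ij}$ is the value of $\xi_{ij}-\xi_0$ at the observation with the larger radius.

In layer 3, the mean of $\xi_{ij}-\xi_0$ is $-2\{\varphi(t)-\varphi(t_i)\}$. By (4),
$$\mathbb ED_{ij}=\frac{2q_2^2}N\{u(t)^2-u(t_i)^2\}-2\kappa q_2^2\{\varphi(t)-\varphi(t_i)\}=0. \tag{5}$$
Hence $Q_t\in\mathcal P$, and its Kendall's tau is
$$\psi(t)=\mathbb Eg_0=(1-q_3)^2(1-2t^2)+2q_2^2\{u(t)^2-1\}/N .$$
Therefore $\psi'=-4t+O(\kappa+1/N)\to-3$.

Given the layer and $\xi_0$, the law of an observation does not depend on $t$. So $Q_t$ is a mixture of four fixed laws, with weights $q_1$, $q_2$ and $q_3(\frac12\pm\varphi)$. Since $\varphi'\sim32/(3\kappa N)$, the Fisher information of these weights is
$$\frac{1-q_3}{t(1-t)}+\frac{q_3'^2}{q_3(1-q_3)}+\frac{q_3\varphi'^2}{1/4-\varphi^2}\longrightarrow\mathcal I:=\frac{16}3\Big(1+\frac{200}{3\Lambda}\Big).$$

**The laws $P_{ij}$.** Let $P_{ij}$ be $Q_{t_i}$ modified so that the single sign $\xi_{ij}$ is never flipped. At $t=t_i$, both terms of (5) vanish for this variable, so still $\mathbb ED_{ij}=0$. Thus $P_{ij}\in\mathcal P$ and $\tau(P_{ij})=\psi(t_i)$. Put $\mathcal F_i=\{P_{ij}:j\le J\}$.

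We check condition 3 of Lemma 7. Under $Q_{t_i}^{\otimes n}$, condition on all radii and all signs $\xi_0$, and let $T$ be the number of observations in layer 3. The likelihood ratio of $P_{ij}^{\otimes n}$ is the indicator that $\xi_{ij}$ is never flipped, divided by the conditional probability of this event. That probability is at least $4^{-T}$ for large $n$.

The $J$ ratios are conditionally independent, with mean $1$ and variance at most $4^T$. For large $n$ we have $q_3\le\kappa/30$, so their average has variance at most
$$\mathbb E4^T/J\le e^{3nq_3}/J\le d^{1/10}/J\to0 .$$
This implies condition 3. Conditions 1 and 2 hold as well, so Lemma 7 applies.

**The oracle.** Under $P_{ij}$, choose $w$ so that $\langle w,g\rangle=g_0+\frac{9N}4D_{ij}$. Then $\langle w,\mathbf 1\rangle=1$ and $\|w\|_1\le9N/2\le L$. Given one of the two observations, the conditional means are as follows.

| Position of the radius | Mean of $g_0$ | Mean of $ND_{ij}$ |
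|---|---|---|
| layer 1 | $q_2-q_1+O(q_3)\to-1/2$ | $2q_1/9\to1/6$ |
| reflected part of layer 2 | $q_1+q_2+O(q_3)\to1$ | $-2q_2u(t_i)\to-1/2$ |
| elsewhere | at most $1$ in absolute value | $0$ |

In the first two cases, $\langle w,\bar g\rangle\to-1/8$. The last case has probability $o(1)$. Hence $\zeta_1(w)\to0$.

Moreover, $D_{ij}\ne0$ has probability at most $1/N$, so $\zeta_2(w)=O(N)=O(\sqrt n)$. By (1), $n\,v_n(P_{ij},L)\to0$ uniformly in $i$ and $j$.

It follows that $\liminf\mathcal R_n(L)\ge9/(\mathcal I+4\pi^2/A^2)$. Letting $A\to\infty$ and using $200/3<67$ finishes the proof. ∎

### A.5 Proof of Proposition 6

We first write down a linear system with coefficients in $\{0,\pm1\}$, and then encode it by patterns.

**The system.** Let $H$ be the $S\times S$ block-diagonal matrix whose blocks are Sylvester's Hadamard matrix of order $s$. Then $H^2=sI$, and each column of $H$ has $s$ nonzero entries.

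A *divider* with input $\omega$, output $\omega'$ and exponent $j\in\{1,\dots,S\}$ has *local unknowns* $f,h\in\mathbb R^S$ and the equations
$$h-Hf=0,\qquad f_{i-1}-(Hh)_i=0\quad(1\le i\le S),\qquad\omega'-f_j=0,$$
where $f_0$ stands for $\omega$. Given $\omega$, the unique solution has $f_i=s^{-i}\omega$ and $\omega'=s^{-j}\omega$.

We call the inputs and outputs *wires*. Identifying the output of one divider with the input of the next, we form three chains with total exponents $K$, $K$ and $2K$. This takes at most $4K/S+3\le r-3$ dividers. Let $\omega_k$ and $\omega_k'$ be the first and last wires of chain $k$.

Add two unknowns $\alpha,\beta$ and the *feeding equations*
$$-\alpha-\omega_1=0,\qquad\beta-\omega_2=0,\qquad\beta-\omega_3=0 .$$
Finally, add local unknowns $\gamma_1,\gamma_2,\gamma_3,z_0,\dots,z_G$ and the *terminal equations*
$$\omega_k'-\gamma_k=0\quad(k\le3),\qquad z_0-\gamma_1-\gamma_2=0,\qquad z_i-z_{i-1}-\gamma_3=0\quad(1\le i\le G).$$
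For each $(\alpha,\beta)$, the system has exactly one solution, and in it
$$z_i=\delta\{(1+i\delta)\beta-\alpha\}. \tag{6}$$

**Two bases.** Index coordinates from $0$, let $e_a$ denote the standard basis vectors, and put $m=19S$. In $\mathbb R^r$, take the basis $x_0=\mathbf 1$ and $x_a=\mathbf 1-2e_a$ for $1\le a<r$. For distinct $a,a'\ge1$, the vector $x_a+x_{a'}-x_0$ has entries $\pm1$.

In $\mathbb R^{2m+1}$, take the basis $y_0=\mathbf 1$, $y_c=\mathbf 1-2e_c$ and $y_{m+c}=y_c-2e_{m+c}$ for $1\le c\le m$. For $v\in\{0,\pm1\}^m$ with positive and negative parts $v^\pm$, define the sign vector
$$y(v)=\mathbf 1-2\sum_cv_c^+e_c-2\sum_cv_c^-e_{m+c}=\Big(1-\sum_cv_c^+\Big)y_0+\sum_cv_cy_c+\sum_cv_c^-y_{m+c}. \tag{7}$$

The patterns $x_ay_c^\top$ form a basis of the space of matrices. We call their indices $(a,c)$ *cells*, with row $a$ and column $c$. The cell $(0,0)$ corresponds to $\mathbf 1$.

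**Placing the equations.** We assign a distinct cell to every equation. The feeding equations go in row $0$. Each divider gets a row of its own, and the terminal equations share another. One further row $a^*$ is left empty. This uses at most $r$ rows.

There are at most $r\le S$ wires. Each occurs in exactly two equations, and no equation contains two wires. We give every wire its own column in $\{1,\dots,m\}$ and put its two equations there.

Each row has at most $2S$ other equations, which we put in a fixed set of $2S$ further columns. Among the remaining columns of $\{1,\dots,m\}$, choose disjoint sets $T_\alpha$ and $T_\beta$ of sizes $7S$ and $9S$.

**The patterns.** Call a cell *free* if it is not $(0,0)$ and holds no equation. The label set $\mathcal A$ consists of the unknowns and the free cells, with the following patterns.

- A free cell $(a,c)$ has the pattern $x_ay_c^\top$.
- A local unknown whose equations lie in row $a$ has the pattern $x_ay(v)^\top$. Here $v_c$ is its coefficient in the equation at $(a,c)$, or $0$ if there is none.
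- A wire in column $c$ with equations in rows $a,a'\ge1$ has the pattern $(x_a+x_{a'}-x_0)y_c^\top$. For the first wire of a chain, whose equations lie in rows $0$ and $a$, use the same formula with $a'=a^*$.
- The unknown $\alpha$ has the pattern $-x_0y(v)^\top$, where $v$ is the indicator of $T_\alpha$ together with the column of $\omega_1$.
- The unknown $\beta$ has the pattern $x_0y(v)^\top$, where $v$ is the indicator of $T_\beta$ together with the columns of $\omega_2$ and $\omega_3$.

By (7), the coordinate of an unknown's pattern at the cell of an equation is the coefficient of that unknown in that equation.

**Proof of (a) and (d).** The matrix $\sum\nu_\ell M_\ell$ is a multiple of $\mathbf 1$ exactly when its coordinates vanish at all cells other than $(0,0)$. At the equation cells, this says that the components of $\nu$ indexed by the unknowns solve the system. At each free cell, it determines the component of that cell.

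So $\nu=\alpha\lambda^++\beta\lambda^-$, where $\lambda^+$ and $\lambda^-$ correspond to $(\alpha,\beta)=(1,0)$ and $(0,1)$. Only the patterns of $\alpha$ and $\beta$ have a nonzero coordinate at $(0,0)$. By (7), these coordinates are $7S$ and $-(9S+1)$. This proves (a). Equation (6) gives (d), with $\ell_i$ the label $z_i$.

**Proof of (b) and (c).** If a local unknown occurs in $e$ equations, then by (7) the coordinates of its pattern have total absolute value at most $1+2e$. For a wire this total is $3$.

Let $\mathcal T$ consist of the local unknowns and free cells of the terminal row. Note that $G\delta\le1$. In both $\lambda^+$ and $\lambda^-$, the unknowns $\gamma_1,\gamma_2,z_0,\dots,z_G$ are $O(\delta)$, and each occurs in at most two equations. The unknown $\gamma_3$ is $O(\delta^2)$ and occurs in $G+1$ equations. Hence $\mathcal T$ carries total mass $O(G\delta)$.

Every label outside $\mathcal T$ is affected only by $\alpha$ and the first chain, or only by $\beta$ and the other two chains. This proves (c).

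In a divider with input $\omega$, we have $\|f\|_1\le2|\omega|/s$ and $\|h\|_1\le s\|f\|_1\le2|\omega|$. Each local unknown occurs in at most $s+2$ equations. The divider, its wires and the free cells they affect therefore carry mass $O(s|\omega|)$. Along a chain, the inputs start at absolute value at most $1$ and decrease by a factor of at least $s$ at each step. So the chains carry mass $O(s)$.

Finally, the free cells $(0,c)$ with $c\in T_\alpha$ contribute exactly $7S$ to $\|\lambda^+\|_1$. Those with $c\in T_\beta$ contribute exactly $9S$ to $\|\lambda^-\|_1$. This proves (b). ∎

### A.6 Proof of Theorem 4

#### Proof of (i)

Lemma 1 gives the upper bound. For the lower bound, assume by symmetry that $b_1\le b_2$.

**Parameters.** Let $s$ be the largest power of two with $40s^4\le\min(b_2,\sqrt n)$. Put $K=\lceil\log_s\sqrt n\rceil+1$ and $r=\min(b_1,S)$, with $S$, $G$ and $\delta$ as in Proposition 6. Then $s,r\to\infty$, $K\ge3$ and
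$$s^{-2}<\delta\sqrt n\le s^{-1}. \tag{8}$$

We claim that $8K\le rS$ for large $n$. If $b_2>\sqrt n$, this holds because $K=O(1)$. Otherwise $S\ge b_2/640$ and $r\ge b_1/640$, so $rS\ge d/640^2$. In this case also $\log s\ge\frac19\log d$ for large $n$, and $n\le d^{c_0d}$ gives $K\le5c_0d+2$. The claim follows if $c_0$ is small enough.

Hence $4K/S+6\le r$ for large $n$, and Proposition 6 applies. We construct laws with groups of sizes $r\le b_1$ and $38S+1\le b_2$. We then fill each group with copies of one of its variables. This preserves A1 and A2 and adds no information.

**The laws $P_\rho$.** For $\rho=1+O(n^{-1/2})$, put $\lambda(\rho)=\rho\lambda^++\lambda^-$. Call a label *outer* if it lies in the support of $\lambda^+$ but not in $\mathcal T$, and *inner* otherwise. Let $B_{\rm in}(\rho)$ and $B_{\rm out}(\rho)$ be the sums of $|\lambda_\ell(\rho)|$ over the two classes.

Let $P_\rho$ be the two-layer model with $F_1^2=B_{\rm in}(\rho)/\|\lambda(\rho)\|_1$ and the following sign laws. In layer 1 draw an inner label, and in layer 2 an outer label, with probabilities proportional to $|\lambda_\ell(\rho)|$. Then use a sign vector with pattern $\operatorname{sign}(\lambda_\ell(\rho))M_\ell$, fixed in advance for each label and sign. By (2) and (a), $P_\rho\in\mathcal P$. By (b) and (c),
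$$\tau(P_\rho)=\frac{7S\rho-9S-1}{\|\lambda(\rho)\|_1}\longrightarrow-\frac18 .$$

**Exact averages.** Let $\rho=1+i\delta$ with $0\le i\le G$. We claim that the patterns indexed by the support of $\lambda(\rho)$ are linearly independent. Suppose that $\nu$ vanishes outside this support and that $\sum\nu_\ell M_\ell=0$. By (a), $\nu=\alpha\lambda^++\beta\lambda^-$ with $7S\alpha=(9S+1)\beta$. By (d), $\ell_i$ is outside the support, so $\alpha=\rho\beta$. Since $\rho<9/7$, we get $\alpha=\beta=0$.

There is therefore a matrix $w$ with $\langle w,\operatorname{sign}(\lambda_\ell(\rho))M_\ell\rangle=\tau(P_\rho)$ on the whole support. Thus $\langle w,g\rangle=\tau(P_\rho)$ almost surely. Taking expectations and using $\tau(P_\rho)\ne0$ gives $\langle w,\mathbf 1\rangle=1$. Hence $P_\rho\in\mathcal Z$.

**Reduction to a Bernoulli experiment.** Write $B_{\rm in}$ and $B_{\rm out}$ for the values at $\rho=1$. By (b) and (c), $B_{\rm in}\sim9S$ and $B_{\rm out}\sim7S$. Let $Q^{(1)}$ and $Q^{(2)}$ be the laws of the two layers of $P_1$, and define
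$$Q_t=tQ^{(1)}+(1-t)Q^{(2)},\qquad t(\rho)=\Big(\frac{B_{\rm in}}{B_{\rm in}+\rho B_{\rm out}}\Big)^{1/2},$$
$$\psi(t)=(1-t^2)\frac{7S}{B_{\rm out}}-t^2\,\frac{9S+1}{B_{\rm in}} .$$

On the outer labels, $\lambda(\rho)=\rho\lambda(1)$ exactly. On the inner labels, (c) shows that $\lambda(\rho)-\lambda(1)$ has $\ell_1$ norm $O(G\delta/\sqrt n)$. By (8), the ratio of this norm to $B_{\rm in}$ is $O(s^{-2}/n)=o(1/n)$. The same ratio bounds, up to a constant, the change in the law of the signed inner label and the relative change in $B_{\rm in}(\rho)$. Therefore
$$\mathrm{TV}(P_\rho,Q_{t(\rho)})=o(1/n),\qquad\tau(P_\rho)=\psi(t(\rho))+o(1/n). \tag{9}$$

Fix $A$ and let $I_n=[t(1)-A/\sqrt n,\,t(1)]$. Since $t(1)\to3/4$, condition 1 of Lemma 7 holds with $\mathcal I=16/3$.

Near $\rho=1$, the derivative of $t(\rho)$ tends to a negative constant. By (8), $\delta\sqrt n\to0$ and $G\delta\sqrt n\to\infty$. So every point of $I_n$ is within $o(n^{-1/2})$ of a point $t_i=t(1+i\delta)\in I_n$ with $i\le G$, and all such points have $i\delta=O(n^{-1/2})$.

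Take $\mathcal F_i=\{P_{1+i\delta}\}$. Conditions 2 and 3 now follow from (9). Applying Lemma 7 and letting $A\to\infty$ gives $\liminf\mathcal M_n\ge27/16$. ∎

#### Proof of (ii)

Let $P\in\mathcal Z$. Consider the linear system in $(w,\theta)$ formed by $\langle w,\mathbf 1\rangle=1$ and by $\langle w,M\rangle=\theta$ for every value $M$ that $g$ takes with positive probability. By A2 it is consistent.

By Cramer's rule, it has a solution whose nonzero coordinates are ratios of determinants of order at most $d+1$ with entries in $\{0,\pm1\}$. The denominators are nonzero integers, so Hadamard's inequality gives
$$\|w\|_1\le L^*:=d\,(d+1)^{(d+1)/2}.$$
Thus $v_n(P,L^*)=0$. Theorem 2 with $\varepsilon=1/8$ gives $\mathcal M_n\le C(L^*)^2\log(2d)/n$, which tends to $0$ when $n\ge d^{2d}$. ∎

### A.7 Proof of Corollary 5

Lemma 1 again gives the upper bound. For the lower bound, fix $n$ and apply the following randomization to each of the finitely many laws $P_\rho$ used above.

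Multiply $\xi$ by an independent fair sign. Cut each layer into $N$ equal intervals. In each of the $p$ coordinates, replace $R$ by an independent uniform point of the interval containing $R$. The resulting law has a density.

The kernel is unchanged when the two radii fall in different intervals. When they fall in the same interval, the sign of the difference in coordinate $j$ is $\xi_j$ if $\xi_j\ne\xi_j'$, and an independent fair sign otherwise. For two distinct coordinates $j$ and $k$, the kernel then has mean
$$\tfrac14\,\mathbb E(\xi_j-\xi_j')(\xi_k-\xi_k')=\tfrac12\,\mathbb E\xi_j\xi_k .$$
So the two coefficients in (2) become $F_1^2-F_1^2/(2N)$ and $1-F_1^2-(1-F_1)^2/(2N)$.

Changing $F_1$ by $O(1/N)$ restores their original ratio, and hence restores A1. The value of $\tau$ changes by $O(1/N)$. The original $\langle w,g\rangle$ is constant outside an event of probability at most $1/N$, so the oracle variance is at most $\eta_n$ for large $N$.

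The new laws are within $O(1/N)$ in total variation of a common randomization of the laws $P_\rho$. We may restrict estimators to $[-1,1]$. Letting $N\to\infty$ for each fixed $n$ therefore transfers the lower bound of Theorem 4(i). ∎
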